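# Polynomial Observers for Quasilinear Quantum Stochastic Systems: Steady-State Convergence to the Optimal Filter with Worst-Case Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study measurement-based estimation for the quasilinear quantum plants of Vladimirov and Petersen, which have a finite-dimensional algebra of variables and vacuum input fields. Their Kalman-like filter is the first member of a hierarchy of observers with a finite-dimensional linear memory and a polynomial output map of degree $q$. The optimal output maps and their exact error covariances are computed from closed moment equations. If the plant starts in an invariant state, or its quantum filter is asymptotically stable, the mean square error exceeds the minimum over all estimators by $O(q^{-3/2}\ln^3q)$, uniformly in time. If, in addition, all measured channels are lossy, the excess is $O(\exp(-cq^{1/3}))$ with a larger memory. For a driven two-level atom in its invariant state, every estimator of degree $q$ has a long-run excess of at least $cq^{-3/2}$. The exponent $3/2$ is therefore the best possible for this class of plants.

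## 1. Introduction

A finite-level quantum system coupled to bosonic fields is described by a Hudson–Parthasarathy quantum stochastic differential equation (QSDE) [12]. When commuting output quadratures are measured, the best mean square estimate of its variables is produced by the Belavkin filter [4, 7]. This filter is nonlinear, and its error covariance does not in general obey a closed deterministic equation. Vladimirov and Petersen [18, Theorem 5.1 and the subsequent optimisation] used the algebraic structure of the system variables to find the best Luenberger observer, whose error covariance solves a Riccati equation. Their result is confined to linear observers and does not compare them with the Belavkin filter.

We extend that design to every polynomial degree $q$, retaining an exactly computable error, and determine how fast the gap to the Belavkin filter closes. The main result, Theorem 6.1, bounds this gap in three situations.

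- For any initial state and a fixed time, the gap is $O((\ln q/q)^{3/2})$. The constant, for an observable of unit norm, does not depend on the Hamiltonian or the number of levels.
- If the initial state is invariant or the filter is asymptotically stable, the gap is $O(q^{-3/2}\ln^3q)$ uniformly in time. This is achieved with a memory of dimension $O(q^{3/2})$.
- Under either of these two assumptions, lossy detection gives the time-uniform bound $O(\exp(-cq^{1/3}))$.

The steady-state case needs no observability or purification hypothesis. Theorem 7.1 provides a steady-state lower bound $cq^{-3/2}$ for a plant with the Pauli matrices as variables.

The closest earlier work on nonlinear extensions is that of Tsang [17]. He introduced Volterra filters for quantum estimation, derived their normal equations and noted that the errors decrease towards the optimum, without giving a rate. Classical predecessors are the multiple integral estimates of Mitter and Ocone [15] and the finite-dimensional polynomial filters for bilinear systems in [8]. Wiener chaos schemes [14] come with error bounds, but they expand the unnormalised filter, so the resulting estimate is a ratio of polynomials. Recent truncation rates for signature expansions [1, 11] concern other classes of path functionals. We know of no earlier time-uniform rate, or matching lower bound, for polynomial quantum filters.

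The proofs adapt several known ideas. Complex Mehler operators are combined with conformal mappings in [10]. Restriction to Gaussian circles is used for polynomial threshold functions in [13]. The number $3/2$ is the Sobolev smoothness threshold of the map $u\mapsto|u|$ [6]. Exterior products were applied to filter stability in [2], and we follow the submultiplicativity argument for their expectations in [5].

Section 2 describes the plant, and Section 3 constructs the observers. Section 4 proves dimension-free approximation theorems. Section 5 reduces the measurement record to finitely many samples. Section 6 establishes the upper bounds, Section 7 contains the lower bound, and Section 8 concludes.

## 2. Quasilinear quantum plant and its measurement

We use the model of [18]. The vector $X$ of $n$ self-adjoint plant variables satisfies $XX^{\rm T}=\alpha+\beta\cdot X$. Here $\alpha$ is real symmetric, the matrices $\beta_1,\dots,\beta_n$ are Hermitian, and
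$$\beta\cdot u:=\sum_l\beta_lu_l,\qquad \beta\diamond u:=[\beta_1u\ \dots\ \beta_nu],\qquad \Theta:=\operatorname{Im}\beta .$$
The Hamiltonian and coupling operators are $H=E^{\rm T}X$ and $L=MX+N$, with real $E,M,N$. The input $W$ consists of an even number $m$ of quantum Wiener processes in the vacuum state, with Ito matrix $\Omega=I_m+iJ$, where $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$.

The plant and the $r$-dimensional observation $Z$ obey
$$dX=(AX+b)dt+B(X)dW,\qquad dZ=(CX+d)dt+D\,dW, \tag{2.1}$$
where $B(X)=2(\Theta\cdot X)M^{\rm T}$, $C=2DJM$, $d=2DJN$, and the real coefficients $A,b$ are given in [18, Theorem 3.1]. The matrix $D$ has full row rank and satisfies $DJD^{\rm T}=0$. After a linear change of $Z$ we may assume $DD^{\rm T}=I_r$.

The mean $\mu:=\mathbf EX$ solves $\dot\mu=A\mu+b$. The optimal Luenberger observer of [18, Section 5] is
$$d\xi=(A\xi+b)dt+K\big(dZ-(C\xi+d)dt\big),\qquad K=PC^{\rm T}+B(\mu)D^{\rm T}, \tag{2.2}$$
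with $\xi(0)=\mu(0)$. Its error covariance $P=\operatorname{Re}\mathbf E((X-\xi)(X-\xi)^{\rm T})$ satisfies
$$\dot P=AP+PA^{\rm T}+\operatorname{Re}\mathbf E\big(B(X)\Omega B(X)^{\rm T}\big)-KK^{\rm T}. \tag{2.3}$$

We will need the standard representation of this model on Wiener space [3, 4, 7]. The identity and the initial variables span a finite-dimensional $C^*$-algebra $\mathfrak A$. Only the restriction of the initial plant state to $\mathfrak A$ matters. We therefore regard $\mathfrak A$ as an algebra of matrices of some order $n_0$, and the initial state as a density matrix $\varpi\in\mathfrak A$.

Append rows to $D$ to obtain $\widetilde D\in\mathbb R^{(m/2)\times m}$ with $\widetilde D\widetilde D^{\rm T}=I$ and $\widetilde DJ\widetilde D^{\rm T}=0$. Then $w:=\widetilde DW$ is a standard Wiener process, whose expectation is denoted by $\mathbf E_0$. The increment $\widetilde DJ\,dW$ acts on the vacuum as $i\,dw$. Hence the unitary evolution, applied to the vacuum, is represented by the solution of
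$$d_tV_{t,s}=\Big(\Lambda_0dt+\sum_{j=1}^{m/2}\Lambda_jdw_j(t)\Big)V_{t,s},\qquad V_{s,s}=I, \tag{2.4}$$
where
$$(\Lambda_j)_{j\ge1}:=\widetilde D(J-iI)L(0),\qquad \Lambda_0:=-iH(0)-\tfrac12\sum_{j\geq1}\Lambda_j^\dagger\Lambda_j .$$
The matrices $V_{t,s}$ are invertible, are independent over disjoint intervals, and satisfy $\mathbf E_0V_{t,s}^\dagger V_{t,s}=I$. The coupling strength is measured by
$$\lambda:=\Big\|\sum_{j\ge1}\Lambda_j^\dagger\Lambda_j\Big\|=\|L^{\rm T}\Omega L\|.$$
Throughout, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean, Frobenius or Hilbert space norm.

Identify $Z$ with $(w_1,\dots,w_r)$ and put $\Phi_{t,s}\rho:=\mathbf E_0(V_{t,s}\rho V_{t,s}^\dagger\mid Z)$. These maps are positive, and $\Phi_{t,0}=\Phi_{t,s}\Phi_{s,0}$. If $O(t)$ is the Heisenberg evolution of $O\in\mathfrak A$ and $f$ is a functional of the record up to time $t$, then
$$\mathbf E(O(t)f)=\mathbf E_0\big(\operatorname{Tr}(O\,\Phi_{t,0}\varpi)f\big). \tag{2.5}$$
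Let $\mathcal Z_{s,t}$ be generated by the increments of $Z$ on $[s,t]$. The Belavkin filter is
$$\pi(t):=\mathbf E(X(t)\mid\mathcal Z_{0,t})=\operatorname{Tr}(\varpi_tX(0)),\qquad \varpi_t:=\Phi_{t,0}\varpi/\operatorname{Tr}\Phi_{t,0}\varpi .$$

For any density matrix $\rho$, the process $\operatorname{Tr}\Phi_{t,0}\rho$ is the stochastic exponential of an integral $\int v^{\rm T}dZ$ with $|v|^2\le4\lambda$. Thus, under its physical law, $Z$ is a Wiener process with a bounded drift. Moreover,
$$\mathbf E_0(\operatorname{Tr}\Phi_{t,s}\rho)^j\le e^{4\lambda(t-s)},\qquad j=-1,\ 2. \tag{2.6}$$

## 3. Joint moment dynamics and polynomial observers

An *estimator of degree $q$* at time $t$ is a mean square limit of real polynomials of degree at most $q$ in finitely many values $Z_j(s)$ with $s\le t$. This class contains the Volterra filters of order $q$.

The best such estimator of $X(t)$ is the entrywise orthogonal projection of $\pi(t)$. Denote its real error covariance by $P_q(t)$, and that of $\pi(t)$ by $P_*(t)$. For any square integrable estimator $\widehat X$ and any $u\in\mathbb R^n$,
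$$\mathbf E\big(u^{\rm T}(X-\widehat X)\big)^2=u^{\rm T}P_*u+\mathbf E\big(u^{\rm T}(\pi-\widehat X)\big)^2. \tag{3.1}$$

To realise polynomial estimators recursively, consider a *linear memory*
$$d\zeta=(F\zeta+f_0)dt+G\,dZ. \tag{3.2}$$
Its initial value is deterministic, and its coefficients are deterministic and piecewise continuous. Linear resets $\zeta\mapsto S\zeta$ are allowed at isolated prescribed times.

For a polynomial $p$, define
$$\mathfrak m_p:=\mathbf E\left(\begin{bmatrix}I\\X\end{bmatrix}p(\zeta)\right),\qquad \mathcal Dp:=(F\zeta+f_0)^{\rm T}\nabla p+\tfrac12\operatorname{Tr}(GG^{\rm T}\nabla^2p).$$
With $C_j,D_j$ the rows of $C,D$, and $G_j$ the columns of $G$, let
$$\mathcal A:=\begin{bmatrix}0&0\\ b&A\end{bmatrix},\qquad 
\mathcal B_j:=\begin{bmatrix}d_j&C_j\\ \alpha C_j^{\rm T}&d_jI_n+(\operatorname{Re}\beta)\diamond C_j^{\rm T}+2\Theta\diamond(M^{\rm T}D_j^{\rm T})\end{bmatrix}.$$

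**Theorem 3.1.** *Consider the plant (2.1) with the memory (3.2).*

*(a) Between resets,*
$$\dot{\mathfrak m}_p=\mathcal A\mathfrak m_p+\mathfrak m_{\mathcal Dp}+\sum_{j=1}^r\mathcal B_j\mathfrak m_{G_j^{\rm T}\nabla p}, \tag{3.3}$$
*and a reset replaces $\mathfrak m_p$ by $\mathfrak m_{p\circ S}$. These linear equations are closed on polynomials of any bounded degree.*

*(b) Let $\upsilon$ be the vector of monomials in $\zeta$ of degree at most $q$. Compute $\Pi:=\mathbf E(X\upsilon^{\rm T})$ and $\Gamma:=\mathbf E(\upsilon\upsilon^{\rm T})$ from (3.3). The best output map of degree $q$ is $\Pi\Gamma^+\upsilon$, where $\Gamma^+$ is the pseudoinverse. Its error covariance is*
$$\alpha+(\operatorname{Re}\beta)\cdot\mu-\Pi\Gamma^+\Pi^{\rm T}. \tag{3.4}$$

*(c) The matrix $P_1$ coincides with the solution $P$ of (2.3).*

*Proof.* For $j\le r$ we have $\Lambda_j=\frac12(C_jX+d_j)-iD_jL$ at time zero. Therefore $\Lambda_j^\dagger+\Lambda_j=C_jX+d_j$. Since $-i[X,L^{\rm T}]=B(X)$, we also have
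$$\Lambda_j^\dagger X+X\Lambda_j=\big(\alpha+(\operatorname{Re}\beta)\cdot X\big)C_j^{\rm T}+d_jX+B(X)D_j^{\rm T}.$$
Let $y$ be the vector of traces of $\Phi_{t,0}\varpi$ against $I,X_1(0),\dots,X_n(0)$. By (2.4),
$$dy=\mathcal Ay\,dt+\sum_j\mathcal B_jy\,dZ_j.$$
By (2.5), $\mathfrak m_p=\mathbf E_0(y\,p(\zeta))$, and the Ito formula gives (3.3). The stochastic integrals have zero mean because $y$ and $\zeta$ have moments of all orders. This proves (a). Part (b) is the least squares projection onto the entries of $\upsilon$.

Part (c) follows from the classical orthogonality argument. The error $e:=X-\xi$ has zero mean and satisfies
$$de=(A-KC)e\,dt+(B(X)-KD)dW.$$
Fix $s$, and let $\zeta(t)$ consist of $\xi(t)$ and $Z(\min(s,t))$. The matrix $Y:=\mathbf E(e\zeta^{\rm T})$ is real, and the quantum Ito formula gives
$$\dot Y=(A-KC)Y+YF^{\rm T}+\mathbf E(e\xi^{\rm T})C^{\rm T}G^{\rm T}+\big(PC^{\rm T}+B(\mu)D^{\rm T}-K\big)G^{\rm T}.$$
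The last term vanishes by (2.2), and $\mathbf E(e\xi^{\rm T})$ is a block of $Y$. The equation is thus homogeneous with $Y(0)=0$, so $Y\equiv0$. Hence $e(t)$ is orthogonal to all estimators of degree one, and $\xi(t)$ is such an estimator. ∎

We will use the following memory. Choose a step $h>0$ and an integer $k\ge1$. Let $\zeta$ consist of

- the Luenberger estimate $\xi$;
- the increments of $Z$ over the last $k$ completed intervals of the grid $0,h,2h,\dots$, with zeros for intervals before time $0$;
- the running increment of $Z$ over the current interval.

This memory has dimension $n+r(k+1)$, and its resets are register shifts. Denote the corresponding matrix (3.4) by $P_{q,k,h}$. Then
$$P_*\preccurlyeq P_q\preccurlyeq P_{q,k,h}\preccurlyeq P_{1,k,h}=P,\qquad q\ge1. \tag{3.5}$$

## 4. Polynomial approximation with a quantum weight

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\nu$, and let $\|\cdot\|_2$ be the $L^2(\gamma)$ norm. Write $f=\sum_jf_j$ for the expansion into Hermite components of degree $j$. The Mehler operator is $T_\omega f:=\sum_j\omega^jf_j$ for complex $|\omega|\le1$. For real $\omega$,
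$$T_\omega f(x)=\int f\big(\omega x+\sqrt{1-\omega^2}\,y\big)\gamma(dy).$$
The tensor of $l$th derivatives satisfies $\|\partial^lf\|_2^2=\sum_jj(j-1)\cdots(j-l+1)\|f_j\|_2^2$; see [16].

In this section, $\Psi$ is a function from $\mathbb R^\nu$ to a separable Hilbert space $\mathfrak h$ such that, for some $\kappa\ge1$,
$$\|\partial^l\Psi\|_2^2\le\kappa^l,\qquad l=0,1,2,\dots \tag{4.1}$$
In particular, $\Psi$ is smooth. In the application, $|\Psi|^2\gamma$ is the law of the samples, and (4.1) bounds the factorial moments of the photon number in the sampled modes.

We first approximate a smoothed bounded function with respect to this weight.

**Theorem 4.1.** *Suppose (4.1) holds, and let $f$ be real and measurable with $|f|\le1$. Then*
$$\|\Psi T_\omega f\|_2\le\exp\frac{2\kappa(\operatorname{Im}\omega)^2}{1-|\omega|^2},\qquad|\omega|<1. \tag{4.2}$$
*Furthermore, for any $\epsilon\in(0,1]$ and any $q$, there is a real polynomial $p$ of degree at most $q$ with*
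$$\|\Psi(T_{1-\epsilon}f-p)\|_2\le\sqrt{2/\epsilon}\,\exp\big(c_0\kappa\sqrt\epsilon-q\epsilon/2\big), \tag{4.3}$$
*where $c_0$ is an absolute constant.*

*Proof.* Write $\omega=\varrho e^{i\theta}$ with $0<\varrho<1$, the case $\omega=0$ being trivial. Put $g:=T_\varrho f$. Parseval's identity for the function $y\mapsto f(\varrho x+\sqrt{1-\varrho^2}\,y)$ gives, at every $x$,
$$\sum_{l\ge0}\frac1{l!}\Big(\frac{1-\varrho^2}{\varrho^2}\Big)^l|\partial^lg(x)|^2\le1. \tag{4.4}$$

For polynomial $\Psi$, we have the identity
$$T_{e^{-i\theta}}\big(\Psi\,T_{e^{i\theta}}g\big)=\sum_{l\ge0}\frac{(e^{2i\theta}-1)^l}{l!}\,\partial^l(T_{e^{-i\theta}}\Psi)\cdot\partial^lg, \tag{4.5}$$
where the dot contracts the derivative indices. To verify it, use the generating functions $\mathsf e_u(x):=\exp(u^{\rm T}x-u^{\rm T}u/2)$. They satisfy $T_\omega\mathsf e_u=\mathsf e_{\omega u}$ and $\mathsf e_u\mathsf e_v=e^{u^{\rm T}v}\mathsf e_{u+v}$. For $\Psi=\mathsf e_u$ and $g=\mathsf e_v$, both sides of (4.5) equal
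$$\exp(e^{i\theta}u^{\rm T}v)\,\mathsf e_{e^{-i\theta}u+v}.$$
Comparing coefficients proves (4.5) for pairs of polynomials. It extends to $g=T_\varrho f$, whose Hermite components decay geometrically.

Apply the Cauchy–Schwarz inequality to the sum in (4.5), use (4.4), and integrate. Since $T_{e^{-i\theta}}$ preserves the norm of each Hermite component,
$$\|\Psi T_\omega f\|_2^2\le\sum_l\frac1{l!}\Big(\frac{4\varrho^2\sin^2\theta}{1-\varrho^2}\Big)^l\kappa^l .$$
This is (4.2). For general $\Psi$, apply it to the Hermite truncations, which also satisfy (4.1), and use Fatou's lemma.

To prove (4.3), introduce
$$\varphi(z):=2z-1+(1-z)^{3/2}=\tfrac12z+\tfrac38z^2+\cdots .$$
The coefficients of $z,z^2,\dots$ are positive and sum to one. Hence $|\varphi|<1$ on the closed unit disc except at $z=1$.

Put $1-z=\delta e^{i\vartheta}$ with $|\vartheta|\le\pi/2$. Then $|1-\varphi|=O(\delta)$ and, for small $\delta$,
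$$\operatorname{Re}(1-\varphi)=2\delta\cos\vartheta-\delta^{3/2}\cos(3\vartheta/2)\ge\delta^{3/2}/2 .$$
Indeed, $\cos(3\vartheta/2)\le-1/2$ when $|\vartheta|\ge4\pi/9$, and the first term dominates otherwise. So $1-|\varphi|^2\ge\delta^{3/2}/2$ near $z=1$. Since $\operatorname{Re}\sqrt{1-z}\ge\sqrt{\delta/2}$, compactness gives an absolute $c_0$ with
$$\frac{2(\operatorname{Im}\varphi(z))^2}{1-|\varphi(z)|^2}\le c_0\operatorname{Re}\sqrt{1-z},\qquad|z|<1. \tag{4.6}$$

For almost every $x$, expand the analytic function
$$e^{-c_0\kappa\sqrt{1-z}}\,T_{\varphi(z)}f(x)=\sum_{j\ge0}p_j(x)z^j.$$
Because $\varphi(0)=0$, each $p_j$ is a real polynomial of degree at most $j$. By (4.2), (4.6) and Parseval's identity on circles, $\sum_j\|\Psi p_j\|_2^2\le1$.

Choose $z\in[0,1)$ with $\varphi(z)=1-\epsilon$, so that $\epsilon/2\le1-z\le\epsilon$. The polynomial $p:=e^{c_0\kappa\sqrt{1-z}}\sum_{j\le q}p_jz^j$ has error at most $e^{c_0\kappa\sqrt\epsilon}z^{q+1}(1-z^2)^{-1/2}$. This gives (4.3). ∎

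Quantum conditional expectations have a special form. Let $O$ be a self-adjoint operator on $\mathfrak h$ with $\|O\|\le1$, and put
$$R(v):=\langle v,Ov\rangle/|v|^2,\qquad R(0):=0,\qquad f:=R\circ\Psi. \tag{4.7}$$
The function $f$ can vary rapidly near points where $\Psi$ almost vanishes. The weight is small at those points, and the balance of these two effects produces the exponent $3/2$.

**Theorem 4.2.** *Suppose (4.1) holds and $f$ is given by (4.7). For any $q\ge\max(2,\kappa^2)$, there is a real polynomial $p$ of degree at most $q$ with*
$$\|\Psi(f-p)\|_2^2\le c_*\Big(\frac{\kappa\ln q}q\Big)^{3/2}, \tag{4.8}$$
*where $c_*$ is an absolute constant.*

*Proof.* In this proof, $\lesssim$ denotes an inequality up to an absolute factor. For $v\ne0$ and arbitrary $\eta,r_\pm\in\mathfrak h$,
$$|v|\,\big|R(v+\eta+r_+)+R(v-\eta+r_-)-2R(v)\big|\lesssim\frac{|\eta|^2}{\sqrt{|v|^2+|\eta|^2}}+|r_+|+|r_-|. \tag{4.9}$$
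By homogeneity it suffices to check this for $|v|=1$. If $|\eta|+|r_+|+|r_-|\ge1/2$, it follows from $|R|\le1$. Otherwise it follows from Taylor's formula, since the first two derivatives of $R$ are bounded by an absolute constant outside the ball of radius $1/2$.

Let $x,y$ be independent with law $\gamma$, and denote their expectation by $\mathsf E$. The process $\psi(s):=\Psi(x\cos s+y\sin s)$ is stationary, with covariance $\sum_j\|\Psi_j\|_2^2\cos^js$. Differentiating the covariance gives
$$\mathsf E|\psi'|^2\le\kappa,\qquad\mathsf E|\psi''|^2=\sum_j(3j^2-2j)\|\Psi_j\|_2^2\le4\kappa^2 .$$
For $0<\theta\le\pi/2$, put
$$v:=\psi(0),\qquad \eta:=\theta\psi'(0),\qquad r_\pm:=\psi(\pm\theta)-v\mp\eta.$$
With the convention $0/0=0$, we claim that
$$\mathsf E|r_\pm|^2\le\kappa^2\theta^4,\qquad\mathsf E\frac{|\eta|^4}{|v|^2+|\eta|^2}\le8(\kappa\theta^2)^{3/2}. \tag{4.10}$$
By truncation and Fatou's lemma, it suffices to prove this for polynomial $\Psi$. The first inequality is Taylor's formula.

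For the second, let $u$ be a nonconstant real trigonometric polynomial. The function $u'^2\arctan(u/(\theta u'))$, extended by zero at the zeros of $u'$, is continuous and periodic. Away from these finitely many zeros, its derivative is
$$2u'u''\arctan\frac u{\theta u'}+\frac{\theta u'^2(u'^2-uu'')}{u^2+\theta^2u'^2}.$$
Integrate over a period and use $2\theta|uu'|\le u^2+\theta^2u'^2$. This gives
$$\int\frac{(\theta u')^4}{u^2+(\theta u')^2}\,ds\le\Big(\pi+\frac12\Big)\theta^3\int|u'u''|\,ds. \tag{4.11}$$
Now let $u_j$ be the real coordinates of $\psi$ in an orthonormal basis. The Cauchy–Schwarz inequality yields
$$\frac{|\theta\psi'|^4}{|\psi|^2+|\theta\psi'|^2}\le\sum_j\frac{(\theta u_j')^4}{u_j^2+(\theta u_j')^2},\qquad\sum_j|u_j'u_j''|\le|\psi'||\psi''|.$$
Sum (4.11) over $j$, take expectations and use stationarity. This proves (4.10).

The Mehler formula shows that $2(T_{\cos\theta}f-f)(x)$ is the average over $y$ of
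$$R(\psi(\theta))+R(\psi(-\theta))-2R(\psi(0)).$$
Put $\epsilon:=1-\cos\theta$, so that $\theta^2\lesssim\epsilon$. If $\kappa\epsilon\le1$, then (4.9), (4.10) and Jensen's inequality give
$$\|\Psi(f-T_{1-\epsilon}f)\|_2^2\lesssim(\kappa\epsilon)^{3/2}. \tag{4.12}$$
If $\kappa\epsilon>1$, this bound is trivial.

Finally, take $\epsilon:=5q^{-1}\ln q$. If $\epsilon>1$, then $p=0$ satisfies (4.8). Otherwise, $\kappa\le\sqrt q$ implies $c_0\kappa\sqrt\epsilon\le c_0^2+q\epsilon/4$. The right-hand side of (4.3) is then $\lesssim q^{-3/4}$, and (4.12) completes the proof. ∎

The rate improves if the derivatives of $\Psi$ are controlled pointwise by its values. Section 5 will show that detection losses have this effect.

**Theorem 4.3.** *Assume (4.1) and (4.7). Suppose that, for a constant $g\ge1$ and a nonnegative self-adjoint operator $\mathcal N$ on $\mathfrak h$,*
$$\begin{gathered}|\partial^l\Psi|^2\le g^{2l}\langle\Psi,\mathcal N^l\Psi\rangle\quad\text{a.e., for all } l\ge1,\\ \int\langle\Psi,2^{\mathcal N}\Psi\rangle d\gamma\le e^\kappa,\qquad\int|\Psi|^4d\gamma\le e^{4\kappa},\qquad\int|\Psi|^{-2}d\gamma\le e^{4\kappa}.\end{gathered} \tag{4.13}$$
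*Then, for every $q$, there is a real polynomial $p$ of degree at most $q$ with*
$$\|\Psi(f-p)\|_2^2\le\exp(c_1\kappa-c_2q^{1/3}),$$
*where $c_1,c_2>0$ depend only on $g$.*

*Proof.* Fix $l\ge1$ and put $a:=2g\big(\langle\Psi,\mathcal N^l\Psi\rangle/|\Psi|^2\big)^{1/(2l)}$. By Hölder's inequality, $|\partial^j\Psi|\le(a/2)^j|\Psi|$ for $j\le l$. Hence the $j$th derivatives of both $\langle\Psi,O\Psi\rangle$ and $|\Psi|^2$ have norm at most $a^j|\Psi|^2$.

For $\delta>0$, let $f^\delta:=\langle\Psi,O\Psi\rangle/(|\Psi|^2+\delta)$. The Leibniz rule gives
$$|\partial^jf^\delta|\le a^j+\sum_{u<j}\binom ju a^{j-u}|\partial^uf^\delta|,$$
so $|\partial^jf^\delta|\le j!(2a)^j$ by induction. Also, (4.13) and the inequality $u^{2l}\le(2l)^{2l}2^u$ for $u\ge0$ imply
$$\int a^{2l}d\gamma\le(2g)^{2l}\int\frac{|\mathcal N^l\Psi|}{|\Psi|}\,d\gamma\le(2g)^{2l}(2l)^le^{3\kappa}.$$
Letting $\delta\to0$, we obtain $\|\partial^lf\|_2^2\le(32g^2l^3)^le^{3\kappa}$. Therefore the part of $f$ of Hermite degree above $Q:=(2400g)^2l^3$ has norm at most $300^{-l}e^{3\kappa/2}$.

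Put $\epsilon:=l/(50eQ)$ and $\omega_j:=1-\epsilon(1+j/l)$ for $0\le j\le l$. Let $\theta_j$ be the Lagrange weights which extrapolate from these nodes to the point $1$. Since $|\theta_j|\le(2l)^l/(j!(l-j)!)$,
$$1+\sum_j|\theta_j|\le1+(4e)^l\le12^l.$$
For integers $0\le u\le Q$, the interpolation remainder formula gives
$$\Big|1-\sum_j\theta_j\omega_j^u\Big|\le\frac{(2\epsilon Q)^{l+1}}{(l+1)!}\le25^{-l}.$$
Consequently, $\tilde f:=f-\sum_j\theta_jT_{\omega_j}f$ satisfies $|\tilde f|\le12^l$ and $\|\tilde f\|_2\le2\cdot25^{-l}e^{3\kappa/2}$. By the Cauchy–Schwarz inequality and (4.13),
$$\|\Psi\tilde f\|_2^2\le e^{2\kappa}12^l\|\tilde f\|_2\le2^{1-l}e^{4\kappa}.$$

Now replace each $T_{\omega_j}f$ by its polynomial from (4.3). The additional error has norm at most $12^l\sqrt{2/\epsilon}\,e^{c_0\kappa-q\epsilon/2}$. Since $\epsilon$ is a constant multiple of $l^{-2}$, this is at most $2^{-l}e^{c_0\kappa}$ whenever $q\ge c_3l^3$, with $c_3$ depending only on $g$. Take the largest such $l$, or take $p=0$ if $q<c_3$. ∎

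## 5. Sampling and truncation of the measurement record

From now on, the constants implicit in $\lesssim$ may depend on the plant, on $D$ and on $\varpi$. They do not depend on time or on $q,k,h$.

Fix $0\le s<t$ and a partition of $[s,t]$ into intervals $\mathcal I$ of length at most $h$. Let $x$ collect the normalised increments $|\mathcal I|^{-1/2}\int_{\mathcal I}dZ_j$. The Wiener measure is the product of the law $\gamma$ of $x$ and the law of the remaining Gaussian variables. We can therefore regard
$$\Psi:=V_{t,0}\varpi^{1/2}$$
as a function of $x$. Its values lie in the space $\mathfrak h$ of square integrable matrix functions of the remaining variables.

A self-adjoint $O\in\mathfrak A$ with $\|O\|\le1$ acts on $\mathfrak h$ by left multiplication. By (2.5), the physical law of $x$ is $|\Psi|^2\gamma$, and
$$\mathbf E(O(t)\mid x)=R(\Psi(x)). \tag{5.1}$$

We call the detection *lossy* if $\Lambda_1,\dots,\Lambda_r$ lie in the complex span of the unmeasured operators $\Lambda_{r+1},\dots,\Lambda_{m/2}$. This includes the usual model in which every detector has efficiency below one, since the loss creates an unmeasured channel with a proportional coupling operator.

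**Theorem 5.1.** *The function $\Psi$ satisfies (4.1) for any $\kappa\ge\max(1,\lambda(t-s))$, and*
$$\mathbf E\big(\mathbf E(O(t)\mid\mathcal Z_{s,t})-\mathbf E(O(t)\mid x)\big)^2\lesssim(t-s)h. \tag{5.2}$$
*If the detection is lossy, then (4.13) also holds, with $g$ independent of $s$, $t$ and the partition.*

*Proof.* For $u_1<\dots<u_l$, the Malliavin derivatives [16] of the solution of (2.4) are
$$\mathsf D_{j_l,u_l}\cdots\mathsf D_{j_1,u_1}\Psi=V_{t,u_l}\Lambda_{j_l}V_{u_l,u_{l-1}}\cdots\Lambda_{j_1}V_{u_1,0}\varpi^{1/2}. \tag{5.3}$$
By independence and $\mathbf E_0V^\dagger V=I$, their mean square norms, summed over the channel indices, are at most $\lambda^l$. The entries of $\partial_x^l\Psi$ are the coefficients of these derivatives along orthonormal step functions on $[s,t]^l$. Bessel's inequality gives (4.1).

To prove (5.2), decompose the record on $[s,t]$ into $x$ and Brownian bridges on the intervals $\mathcal I$. Regard $V_{t,0}\varpi^{1/2}$ as a Hilbert space valued function $\widetilde\Psi$ of this whole record. Let $\overline\Psi$ be its $\mathbf E_0$-average over the bridges.

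As in (5.1), $\mathbf E(O(t)\mid\mathcal Z_{s,t})=R(\widetilde\Psi)$, while $R(\overline\Psi)$ depends only on $x$. Use (4.9) with $\eta=0$ and $r_+=r_-$, followed by the Gaussian Poincaré inequality in the bridge directions. The left-hand side of (5.2) is then at most
$$\begin{aligned}\mathbf E_0\big(|\widetilde\Psi|^2(R(\widetilde\Psi)-R(\overline\Psi))^2\big)&\lesssim\mathbf E_0|\widetilde\Psi-\overline\Psi|^2\\&\le\sum_{j\le r}\sum_{\mathcal I}\frac1{2|\mathcal I|}\iint_{\mathcal I^2}\mathbf E_0|\mathsf D_{j,v}\Psi-\mathsf D_{j,u}\Psi|^2\,du\,dv.\end{aligned}$$
For $u<v$, the last difference equals $V_{t,v}[\Lambda_j,V_{v,u}-I]V_{u,0}\varpi^{1/2}$. Its mean square norm is $\lesssim\mathbf E_0|V_{v,u}-I|^2\lesssim v-u$. This proves (5.2).

In the lossy case, let $x'$ collect the normalised increments of the unmeasured channels on the same intervals. Let $\mathcal N$ be the operator on $\mathfrak h$ which multiplies the component of Hermite degree $j$ in $x'$ by $j$.

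By (5.3), $\partial_x^l\Psi=\mathcal S^{\otimes l}\partial_{x'}^l\Psi$. Here $\mathcal S$ is block diagonal, and each block is the fixed matrix expressing the measured $\Lambda_j$ through the unmeasured ones. This gives the first condition in (4.13), with $g=\max(1,\|\mathcal S\|)$.

The bound (4.1) holds equally for derivatives in $x'$. The second condition thus follows from $2^{\mathcal N}=\sum_l\binom{\mathcal N}l$.

Finally, $|\Psi(x)|^2=\mathbf E_0(\operatorname{Tr}\Phi_{t,s}\rho\mid x)$ with $\rho:=\mathbf E_0\Phi_{s,0}\varpi$. The last two conditions follow from (2.6) and Jensen's inequality. ∎

It remains to estimate the cost of discarding the record before time $s$. For density matrices $\rho,\sigma\in\mathfrak A$, put
$$\rho_\tau:=\frac{\Phi_{\tau,0}\rho}{\operatorname{Tr}\Phi_{\tau,0}\rho},\qquad\delta_\tau(\rho,\sigma):=\mathbf E_0\big(\operatorname{Tr}(\Phi_{\tau,0}\rho)\,|\rho_\tau-\sigma_\tau|\big).$$
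Thus $\delta_\tau$ is the mean error of a filter initialised at $\sigma$ when the true state is $\rho$. We consider two alternative conditions.

- **(S1) Steady state:** $A\mu(0)+b=0$. For Hurwitz $A$, this is the invariant regime of [18].
- **(S2) Filter stability:** $\delta_\tau(\rho,I/n_0)\to0$ as $\tau\to\infty$ for every density matrix $\rho\in\mathfrak A$. The initial state $\varpi$ is arbitrary.

Properties of type (S2) are studied in [9]. No rate is assumed here, since an adaptation of the argument in [5, Proposition 3.5] supplies one.

**Theorem 5.2.** *Under (S1) or (S2), there is $c>0$ such that*
$$\mathbf E|\pi(t)-\mathbf E(X(t)\mid\mathcal Z_{s,t})|^2\lesssim e^{-c(t-s)},\qquad 0\le s\le t. \tag{5.4}$$

*Proof.* Let $\mathfrak S$ be the real space of Hermitian matrices in $\mathfrak A$. For $a\in\mathfrak S\otimes\mathfrak S$, put
$$\mathcal F_\tau(a):=\mathbf E_0|(\Phi_{\tau,0}\otimes\Phi_{\tau,0})a|^{1/2}.$$
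This function is subadditive. Positivity gives $\|\Phi_{\tau,0}\|\le\operatorname{Tr}\Phi_{\tau,0}I$, so that $\mathcal F_\tau(a)\le n_0|a|^{1/2}$. The set
$$\mathcal W:=\{a:\mathcal F_\tau(a)\to0\text{ as }\tau\to\infty\}$$
is a linear subspace. It has the following property.

(∗) *If $a$ is a random tensor and the mean of $\mathcal F_\tau(a)$ tends to zero, then $a\in\mathcal W$ almost surely.*

Indeed, let $a_0$ lie in the support of $a$. Average the inequality $\mathcal F_\tau(a_0)\le\mathcal F_\tau(a)+n_0|a-a_0|^{1/2}$ over the event $|a-a_0|<\epsilon$. This gives $\limsup_\tau\mathcal F_\tau(a_0)\le n_0\sqrt\epsilon$ for every $\epsilon>0$.

By independence,
$$\mathcal F_{\tau+s}(a)=\mathbf E_0\mathcal F_\tau\big((\Phi_{s,0}\otimes\Phi_{s,0})a\big).$$
So (∗) shows that $\mathcal W$ is almost surely invariant under $\Phi_{s,0}\otimes\Phi_{s,0}$. Consequently, the supremum of $\mathcal F_\tau$ over the unit ball of $\mathcal W$ is submultiplicative in $\tau$. It is bounded, and it tends to zero because $\mathcal W$ is finite-dimensional. Hence, for some $c>0$,
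$$\mathcal F_\tau(a)\lesssim e^{-c\tau}|a|^{1/2},\qquad a\in\mathcal W. \tag{5.5}$$

For density matrices, let $\rho\wedge\sigma:=\rho\otimes\sigma-\sigma\otimes\rho$. Then
$$n_0^{-1/2}|\rho-\sigma|\le|\rho\wedge\sigma|\le2|\rho-\sigma|,$$
where the lower bound follows by taking a partial trace. The image of $\rho\wedge\sigma$ under $\Phi_{\tau,0}\otimes\Phi_{\tau,0}$ is $\operatorname{Tr}(\Phi_{\tau,0}\rho)\operatorname{Tr}(\Phi_{\tau,0}\sigma)\,\rho_\tau\wedge\sigma_\tau$. It follows that
$$\mathcal F_\tau(\rho\wedge\sigma)^2\le2\delta_\tau(\rho,\sigma),\qquad\delta_\tau(\rho,\sigma)\lesssim\sqrt g\,\mathcal F_\tau(\rho\wedge\sigma)\quad\text{if }\rho\preccurlyeq g\sigma. \tag{5.6}$$
The first bound is the Cauchy–Schwarz inequality. The second uses $\operatorname{Tr}\Phi_{\tau,0}\rho\le g\operatorname{Tr}\Phi_{\tau,0}\sigma$ and $|\rho_\tau-\sigma_\tau|\le2$.

Take $\sigma:=\varpi$ under (S1), and $\sigma:=I/n_0$ under (S2). Let $\sigma':=\Phi_{t,s}\sigma/\operatorname{Tr}\Phi_{t,s}\sigma$ and $\tau:=t-s$. Conditioning on the record up to time $s$ gives
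$$\mathbf E|\varpi_t-\sigma'|=\mathbf E\,\delta_\tau(\varpi_s,\sigma). \tag{5.7}$$
We claim that, almost surely, $\varpi_s\wedge\sigma\in\mathcal W$ and $\varpi_s\preccurlyeq g\sigma$ with a fixed $g$. Under (S2), this holds with $g=n_0$ by (5.6).

Under (S1), we have $\mathbf E\varpi_s=\mathbf E_0\Phi_{s,0}\varpi=\varpi$. Hence $\varpi_s$ is supported in the range of $\varpi$, and $1/g$ can be taken as the least positive eigenvalue of $\varpi$. Invariance also shows that $\sigma'=\mathbf E(\varpi_t\mid\mathcal Z_{s,t})$ and that $\sigma'$ has the law of $\varpi_\tau$. Therefore
$$\mathbf E|\varpi_t-\sigma'|^2=\mathbf E|\varpi_{s+\tau}|^2-\mathbf E|\varpi_\tau|^2.$$
Thus $\mathbf E|\varpi_\tau|^2$ is nondecreasing and bounded, so the difference tends to zero as $\tau\to\infty$. The claim follows from (5.7), (5.6) and (∗).

Now (5.5)–(5.7) give $\mathbf E|\varpi_t-\sigma'|\lesssim e^{-c\tau}$, uniformly in $s$. Since $\sigma'$ is $\mathcal Z_{s,t}$-measurable and $|\varpi_t-\sigma'|\le2$, this implies (5.4). ∎

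## 6. Mean square accuracy of polynomial observers

We can now compare the observers of Section 3 with the Belavkin filter.

**Theorem 6.1.** *Consider the plant (2.1) with vacuum input fields.*

*(a) Let the initial state be arbitrary, and let $t>0$, $\kappa:=\max(1,\lambda t)$ and $q\ge\max(2,\kappa^2)$. Then, with the absolute constant $c_*$ of (4.8),*
$$u^{\rm T}\big(P_q(t)-P_*(t)\big)u\le c_*\|u^{\rm T}X\|^2\Big(\frac{\kappa\ln q}q\Big)^{3/2},\qquad u\in\mathbb R^n. \tag{6.1}$$

*(b) Suppose (S1) or (S2) holds. For every $q\ge2$, the observer with $k=\lceil q^{3/2}\rceil$ and a suitable step $h$ satisfies*
$$\sup_{t\ge0}\operatorname{Tr}\big(P_{q,k,h}(t)-P_*(t)\big)\lesssim q^{-3/2}\ln^3q. \tag{6.2}$$

*(c) Suppose (S1) or (S2) holds and the detection is lossy. There is $c'>0$ such that, for every $q\ge1$, the observer with $k=\lceil\exp(q^{1/3})\rceil$ and a suitable step $h$ satisfies*
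$$\sup_{t\ge0}\operatorname{Tr}\big(P_{q,k,h}(t)-P_*(t)\big)\lesssim\exp(-c'q^{1/3}). \tag{6.3}$$

*By (3.5), the bounds (6.2) and (6.3) also hold for $P_q$.*

*Proof.* Let $O$ be a real linear combination of the plant variables with $\|O\|\le1$. For a window $[s,t]$ with samples $x$, put
$$f^{(1)}:=\mathbf E(O(t)\mid\mathcal Z_{0,t}),\qquad f^{(2)}:=\mathbf E(O(t)\mid\mathcal Z_{s,t}),\qquad f:=R(\Psi(x)).$$
These are projections onto nested subspaces. Hence, for any polynomial $p$,
$$\mathbf E\big(f^{(1)}-p(x)\big)^2=\mathbf E\big(f^{(1)}-f^{(2)}\big)^2+\mathbf E\big(f^{(2)}-f\big)^2+\|\Psi(f-p)\|_2^2. \tag{6.4}$$
By (3.1), the left-hand side is the excess error of the estimator $p(x)$.

For (a), take $s=0$, so that the first term vanishes. Theorems 5.1 and 4.2 bound the last term independently of the partition. The middle term tends to zero with the mesh by (5.2). Rescaling $O$ gives (6.1).

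For (b) and (c), put $\tau:=kh$. At time $t$, the register contains the samples of a window $[s,t]$ with $t-s\le2\tau$. Moreover, either $s=0$ or $t-s\ge\tau$. By (5.4) and (5.2), the first two terms of (6.4) are
$$\lesssim e^{-c\tau}+\tau^2/k.$$
In the last term we may use $\kappa=\max(1,2\lambda\tau)$.

For (b), choose $\tau=\frac3{2c}\ln q$. Then $q\ge\kappa^2$ for all large $q$, and Theorem 4.2 makes the last term $\lesssim(q^{-1}\ln^2q)^{3/2}$. The finitely many remaining degrees are covered by the boundedness of $X$.

For (c), choose $\tau=\epsilon q^{1/3}$, where $\epsilon>0$ satisfies $2c_1\lambda\epsilon\le c_2/2$. Theorem 4.3 then makes the last term $\lesssim\exp(-c_2q^{1/3}/2)$.

In both cases, the optimal output map of Theorem 3.1 performs at least as well as $p(x)$. Summing over the plant variables gives (6.2) and (6.3). ∎

## 7. Example: limits of accuracy for plants with Pauli matrices

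Let $X(0)$ consist of the three Pauli matrices. We first show that the Hurwitz property alone cannot replace (S1) and (S2).

Take $m=6$, $H=0$, $L=\frac12\left[\begin{smallmatrix}X\\0\end{smallmatrix}\right]$ and $D=[I_3\ \ 0]$. Then $A=-I_3$, the matrices $V_{t,s}$ are unitary, and $Z$ is a Wiener process. With $e_j$ the coordinate vectors,
$$d\pi=-\pi\,dt+\sum_j(e_j\times\pi)\,dZ_j.$$
The $l$th Wiener chaos component of $\pi(t)$ has mean square norm $|\mu(0)|^2e^{-2t}(2t)^l/l!$. Hence $\operatorname{Tr}(P_q(t)-P_*(t))\to|\mu(0)|^2$ as $t\to\infty$, for every $q$.

We now turn to a resonantly driven two-level atom under ideal homodyne detection:
$$m=2,\qquad H=X_2,\qquad L=\tfrac12(X_2,X_1)^{\rm T},\qquad D=[1\ \ 0]. \tag{7.1}$$
Its coupling matrix has rank two, so $A$ is Hurwitz by [18, Section 6].

**Theorem 7.1.** *Let the plant (7.1) start in its invariant state. There are constants $c_-,c_+>0$ such that, for all $q\ge2$,*
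$$c_-q^{-3/2}\le\liminf_{t\to\infty}\operatorname{Tr}\big(P_q(t)-P_*(t)\big)\le\sup_{t\ge0}\operatorname{Tr}\big(P_q(t)-P_*(t)\big)\le c_+q^{-3/2}\ln^3q.$$

*Proof.* The upper bound is (6.2). For the lower bound, note that
$$\Lambda_0=\begin{bmatrix}-1/2&-1\\1&0\end{bmatrix},\qquad\Lambda_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad Z=w.$$
Since $\Lambda_1^2=0$, the matrix $e^{-(w(t)-w(s))\Lambda_1}V_{t,s}$ solves an ordinary differential equation. Thus $V_{t,s}$ is a real matrix which depends continuously on the path, and $\det V_{t,s}=e^{-(t-s)/2}$. The invariant state $\varpi$ is unique and hence real. Put $\epsilon:=q^{-1/2}$.

*Step 1: a one-dimensional family of records.* On $[0,1]$, write $w(s)=\chi(s)+zs$. Here $\chi$ is a Brownian bridge and $z$ is an independent standard normal variable. Fix $\chi$, and denote $V_{1,0}$ by $\mathcal V(z)$.

For a real unit vector $\psi$, we have $\mathcal V(z)\psi=u(1)$, where
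$$\dot u=\big(e^{-\chi\Lambda_1}\Lambda_0e^{\chi\Lambda_1}+z\Lambda_1\big)u,\qquad u(0)=\psi.$$
Thus $\mathcal V$ is entire and $\|\mathcal V(z)^{-1}\|=O(e^{|z|})$. For real $z$, differentiation of the Wronskian gives
$$\det[u(1)\ \ \partial_zu(1)]=\int_0^1e^{(s-1)/2}u_1(s)^2ds>0.$$
The inequality is strict because $\dot u_1=-(\frac12+\chi)u_1-u_2$ excludes $u_1\equiv0$. So the polar angle of $u(1)$ has a positive derivative in $z$.

For $\chi=0$ and $z\ge0$, the coefficient matrix has eigenvalues $-\frac14\pm i\sqrt{z+15/16}$. The angle therefore increases by more than a full turn on some interval $0\le z\le z_1$, for all $\psi$. By continuity, it increases by more than half a turn whenever $\sup|\chi|<\delta$, for some $\delta>0$.

For an orthogonal matrix $U$, write $(a_1,a_2)^{\rm T}:=U\mathcal V(z)\psi$. We have shown that $a_1$ has a simple real zero for all $U$ and $\psi$, provided $\sup|\chi|<\delta$.

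*Step 2: a lower bound on this family.* Define
$$f:=\frac{2\epsilon a_1a_2}{a_1^2+\epsilon^2a_2^2},\qquad\mathcal E_q(\chi):=\inf_{U,\psi,p}\int_{\mathbb R}(a_1^2+\epsilon^2a_2^2)(f-p)^2\,d\gamma,$$
where $p$ ranges over real polynomials of degree at most $q$. The function $\mathcal E_q$ is upper semicontinuous and hence measurable. We claim that
$$\liminf_{q\to\infty}q^{3/2}\mathcal E_q(\chi)>0\qquad\text{if }\sup|\chi|<\delta. \tag{7.2}$$

Suppose instead that the integral is $o(\epsilon^3)$ along a sequence of $q,U,\psi,p$. We may assume that $U$ and $\psi$ converge. By Step 1, there are real zeros $z_q$ of $a_1$ which converge to a simple zero of the limiting function. Locally uniformly in real $y$,
$$f(z_q+\epsilon y)\to\frac{2\vartheta y}{y^2+\vartheta^2},\qquad\vartheta:=\lim\frac{a_2(z_q)}{a_1'(z_q)}\ne0. \tag{7.3}$$
The weight $a_1^2+\epsilon^2a_2^2$ is at least a constant multiple of $\epsilon^2e^{-2|z|}$. Therefore
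$$\int_{\mathbb R}(f-p)^2e^{-z^2}dz=o(\epsilon). \tag{7.4}$$
In particular, the polynomials $g_q(y):=p(z_q+\epsilon y)$ converge in $L^2_{\rm loc}(\mathbb R)$ to the limit in (7.3).

We show that the $g_q$ form a normal family on $\mathbb C$. Since $|f|\le1$, the polynomials $p$ are bounded in $L^2(e^{-z^2}dz)$. In this space, differentiation has norm $\sqrt{2q}$ on polynomials of degree at most $q$. By the Sobolev inequality, $|p^{(j)}|=O((2q)^{(j+1)/2})$ on bounded real intervals, uniformly in $j$. Taylor expansion then gives
$$|p(z)|=O\big(\sqrt q\,e^{\sqrt{2q}\,|\operatorname{Im}z|}\big),\qquad|z-z_q|\le1.$$

Consider the subharmonic function $\ln|p(z)|-\sqrt{2q}\operatorname{Im}z$ on the upper half of this disc. We bound it at the point $z_q+\epsilon y$, with $\epsilon|y|\le1/2$, by its boundary values.

- On the arc, it is at most $O(\ln q)$. The arc has harmonic measure $O(\epsilon|y|)$.
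- On the diameter, it is at most $|p-f|$. There the harmonic measure is dominated by the Poisson kernel of the half-plane, whose $L^2$ norm is $O((\epsilon\operatorname{Im}y)^{-1/2})$.

Using (7.4), and symmetry for the lower half-plane, we obtain
$$\ln|g_q(y)|\le O\big(|y|+|\operatorname{Im}y|^{-1/2}\big),$$
uniformly in $q$. The right-hand side is locally integrable on $\mathbb C$. The area mean value inequality thus shows that the $g_q$ are locally uniformly bounded.

By Montel's theorem, a subsequence converges to an entire function. On $\mathbb R$ this function equals the limit in (7.3), which has poles at $\pm i\vartheta$. This contradiction proves (7.2).

The event $\sup|\chi|<\delta$ has positive probability, so Fatou's lemma gives
$$\liminf_{q\to\infty}q^{3/2}\,\mathbf E_0\mathcal E_q(\chi)>0. \tag{7.5}$$

*Step 3: locating this family in a long record.* For nonzero $v\in\mathbb R^2$, let
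$$\mathsf n(v):=(2v_1v_2,\,0,\,v_1^2-v_2^2)^{\rm T}/|v|^2$$
be its Bloch vector. Write $\varpi=\sum_jw^{(j)}\psi_j\psi_j^{\rm T}$, with probabilities $w^{(j)}$ and real unit vectors $\psi_j$.

Let $t>1$, and let $\widehat X$ be a vector of polynomials of degree at most $q$ in finitely many values of $Z$ on $[0,t]$. Since $X^{\rm T}X=3$ and $|\mathsf n|=1$, formula (2.5) gives
$$\mathbf E\big((X(t)-\widehat X)^{\rm T}(X(t)-\widehat X)\big)=2+\sum_jw^{(j)}\,\mathbf E_0\Big(|V_{t,0}\psi_j|^2\,\big|\mathsf n(V_{t,0}\psi_j)-\widehat X\big|^2\Big). \tag{7.6}$$

The process $S_\tau:=V_{t,t-\tau}$ is adapted to the reversed Wiener process $w(t)-w(t-\tau)$. Let $\theta$ be the first $\tau$ at which its singular value ratio $\det S_\tau/\|S_\tau\|^2$ equals $\epsilon$, with $\theta=\infty$ if there is none. On the event $\theta\le t-1$,
$$V_{t,0}=S_\theta\,\mathcal V(z)\,V_{t-\theta-1,0},\qquad S_\theta=\|S_\theta\|\,U'\operatorname{diag}(1,\epsilon)\,U.$$
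Here $U,U'$ are orthogonal, and $(\chi,z)$ describes the record on $[t-\theta-1,t-\theta]$.

Condition on the reversed path up to $\theta$. By the strong Markov property, $\chi$, $z$ and the earlier record are independent with their usual laws. In particular, $|V_{t-\theta-1,0}\psi_j|^2$ has conditional mean one.

When everything except $z$ is fixed, each value of $Z$ is affine in $z$. So $\widehat X$ is a polynomial of degree at most $q$ in $z$. The factor $U'$ acts on Bloch vectors by an orthogonal transformation, and the first component of $\mathsf n((a_1,\epsilon a_2)^{\rm T})$ is $f$. Integrating first over $z$, we find that each expectation on the right of (7.6) is at least
$$\mathbf E_0\mathcal E_q(\chi)\cdot\mathbf E_0\big(\mathbf 1_{\theta\le t-1}\|S_\theta\|^2\big).$$

Because $\varpi$ is invariant, $\operatorname{Tr}(S_\tau\varpi S_\tau^{\rm T})$ is a martingale in $\tau$ with mean one. It is bounded by $\|S_\tau\|^2$. On the event $\theta>t-1$,
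$$\|S_{t-1}\|^2\le\epsilon^{-1}\det S_{t-1}=\epsilon^{-1}e^{(1-t)/2}.$$
Optional stopping at $\min(\theta,t-1)$ therefore yields
$$\mathbf E_0\big(\mathbf 1_{\theta\le t-1}\|S_\theta\|^2\big)\ge1-\epsilon^{-1}e^{(1-t)/2}.$$
Taking the infimum over $\widehat X$ in (7.6), we conclude that
$$\liminf_{t\to\infty}\operatorname{Tr}P_q(t)\ge2+\mathbf E_0\mathcal E_q(\chi).$$

On the other hand,
$$\operatorname{Tr}P_*(t)=2+4\,\mathbf E\det\varpi_t\le2+2\,\mathbf E\sqrt{\det\varpi_t}=2+2e^{-t/2}\sqrt{\det\varpi}.$$
Together with (7.5), this proves the lower bound for all large $q$. It extends to all $q\ge2$ because $P_q$ is nonincreasing in $q$. ∎

Since $P\succcurlyeq P_2$, the Kalman-like observer (2.2) retains a positive long-run gap for this plant. By (6.2), the observers of Section 3 remove an arbitrarily large fraction of that gap.

## 8. Conclusion

The optimal Luenberger observer of [18] extends to finite-dimensional observers of every polynomial degree, with error covariances given by deterministic moment equations. In an invariant state, or under filter stability, they approach the Belavkin filter uniformly in time. The worst-case exponent of this convergence is exactly $3/2$, and lossy detection makes the convergence faster than any power of the degree.

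A factor $\ln^3q$ still separates the upper and lower bounds, and we do not claim that the exponent $1/3$ in (6.3) is optimal. The number of output coefficients grows rapidly with $q$, so the results quantify the degree of nonlinearity needed for a given accuracy and do not imply a computational saving over the Belavkin filter.
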